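# Detecting and Repairing the Incompleteness of Subsumption in the CLASSIC Description Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsumption algorithm of CLASSIC is complete for a modified semantics of individuals, but not for the standard one. This paper asks for which descriptions the difference is invisible, and when it can be removed by rewriting the description. We consider CLASSIC without host types and host values, over a finite vocabulary. Call a description *faithful* if it has the same subsumers under both semantics. We show that an unfaithful description always has a missed subsumer of polynomial size, and that faithfulness is NP-complete. We then characterize the descriptions that are equivalent, under the standard semantics, to a faithful one. Recognizing them is 2EXPSPACE-complete. When a faithful equivalent exists, quadruply exponential size is sufficient for it, and is sometimes necessary.

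## 1. Introduction to the Two Semantics

A description logic lets its users define classes by the properties of their members, and computes which classes subsume which. In CLASSIC, descriptions may mention individuals. Under the *standard* semantics each individual name denotes one object, and subsumption is coNP-hard (Lenzerini & Schaerf, 1991; Borgida & Patel-Schneider, 1994). Borgida and Patel-Schneider showed that the polynomial-time algorithm of CLASSIC computes subsumption for a *modified* semantics, in which a name denotes a set of objects that are counted as one.

They give an example of what is lost. If isLocatedIn and originatesIn are attributes, then under the standard semantics

$$\mathsf{isLocatedIn}:\mathsf{Arctic}\ \sqcap\ \mathsf{originatesIn}:\mathsf{Arctic}$$

is subsumed by $\mathsf{isLocatedIn}=\mathsf{originatesIn}$, but under the modified semantics it is not. A user who notices this can add the equality to the description. Its standard meaning stays the same, and the algorithm now finds the subsumer.

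The remedy does not always work. The description

$$\{\mathsf{Narcissus}\}\ \sqcap\ \forall\mathsf{admires}{:}\{\mathsf{Narcissus}\}$$

has the standard subsumers $\forall\mathsf{admires}{:}\cdots\forall\mathsf{admires}{:}\{\mathsf{Narcissus}\}$ at every depth. As we shall see, no equivalent description lets the algorithm find them all.

### 1.1 On Living with an Incomplete Algorithm

A user who intends the standard semantics, but runs the CLASSIC algorithm, has two questions about a description $C$.

- *Is anything missed?* We call $C$ **faithful** if every standard subsumer of $C$ is also a modified subsumer.
- *Can the loss be avoided?* We call $C^*$ a **repair** of $C$ if $C^*$ is faithful and is equivalent to $C$ under the standard semantics.

The first question ranges over infinitely many subsumers, and the second also over infinitely many rewritings. A decision procedure for standard subsumption therefore does not by itself settle either.

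### 1.2 Outline

Section 2 fixes the language. It has the constructors studied by Borgida and Patel-Schneider, and their host realm, but no host types or host values. The vocabulary is finite and is part of the input.

Section 3 constructs, for each description, a polynomial-size suite of candidate subsumers that exposes any incompleteness. Faithfulness turns out to be NP-complete.

Section 4 gives an exact criterion for the existence of a repair, along with upper bounds. Section 5 shows that these bounds are tight: the existence of a repair is 2EXPSPACE-complete, and the smallest repair can be of quadruply exponential size.

## 2. Descriptions, Tests, and Graphs

A vocabulary $\Sigma$ is a finite set of concept names $E$, roles $R$, attributes $A$, and individual names $a$. A *letter* $p$ is a role or an attribute, and a *word* is a sequence of letters. Descriptions are formed from $\top$ and the *basic* descriptions

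$$\top_C,\quad \top_H,\quad \bot,\quad E,\quad {\ge}j\,R,\quad {\le}j\,R,\quad R:a,\quad \{a_1\ldots a_j\},\quad u=v$$

by means of $C\sqcap D$ and $\forall p{:}C$. Here $\top,\top_C,\top_H,\bot$ stand for THING, CLASSIC-THING, HOST-THING and NOTHING, and $u,v$ are non-empty words of attributes. We read $A:a$ as $\forall A{:}\{a\}$. Numbers are written in binary, minimums are positive, and descriptions are written out in full, without defined names.

**Definition 1** *A* world *has a domain divided into* classic *elements ($\top_C$) and* host *elements ($\top_H$). Concept names denote sets of classic elements. Roles denote relations, and attributes total functions, from the classic elements to the domain. Individual names denote pairwise disjoint non-empty sets of classic elements, whose members are called* named*. The world is* standard *if all these sets are singletons.*

The constructors have their usual meaning, with three conventions.

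- Value restrictions, and basic descriptions other than $\top_H$, contain only classic elements.
- Number restrictions count fillers with the same name as one.
- An element $x$ satisfies $u=v$ if the values $x.u$ and $x.v$ of the two chains exist and are identical.

We write $C\sqsubseteq_m D$ if $C$ is included in $D$ in all worlds, and $C\sqsubseteq_s D$ if this holds in all standard worlds. We then call $D$ an *m-subsumer* or an *s-subsumer* of $C$. An s-subsumer that is not an m-subsumer is *missed*. The relation $\sqsubseteq_m$ is decidable in polynomial time (Borgida & Patel-Schneider, 1994, Sections 2 and 4).¹

Throughout, $C$ is the description under study, $s$ is its length plus $|\Sigma|$, and $k$ is the number of individual names. Let $N$ be the largest of $1$, $k$, and the numbers in $C$. Put $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$.

> 1. As printed, their translation rule 8 makes every $R$-filler of an instance of $R:a$ classic, which the semantics does not support. The restriction there should be THING. Normalization must then also make a node with a finite *dom* classic, and reject named fillers under a host restriction.

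### 2.1 Tests

For $w=p_1\ldots p_j$, write $\forall w{:}X$ for $\forall p_1{:}\cdots\forall p_j{:}X$. A *test* is a description $\forall w{:}T$ with $T$ basic, where $w$ must be empty or end in a role if $T$ is an equality.

Every description can be turned in polynomial time into a conjunction of tests with the same extension in all worlds. To do so, distribute $\forall$ over $\sqcap$, replace $\forall p{:}\top$ by $\top_C$, and replace $\forall A{:}(u=v)$ by $Au=Av$. Hence $C$ is faithful iff no test is missed.

An element fails $\forall w{:}T$ iff a *refuting path* starts from it. This is either a $w$-path that ends outside $T$, or a path labelled by a proper prefix of $w$ that ends in a host element. Note that $\forall w{:}\bot$ implies $\forall wy{:}X$ for all $y$ and $X$.

### 2.2 Description Graphs

We need only the skeleton of the description graphs of Borgida and Patel-Schneider. Conjoin $\forall R{:}\top$ to each basic description that mentions a role $R$. Treat all basic descriptions except equalities as concept names, translate $C$ into a graph, and merge equally labelled edges leaving a node. By their Theorem 1 and Lemmas 1–3, this yields in polynomial time a graph $G_C$ with the following properties.

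The nodes are divided into *islands*. Attribute edges stay within an island, and lead from its *root* to all of its nodes. Role edges arrange the islands in a tree: each island except the top one is entered by exactly one role edge, at its root. No node has two outgoing edges with the same letter.

Each node has a *label*, which is a set of basic descriptions other than equalities. A node with an outgoing edge has $\top_C$ in its label, and a node whose label mentions $R$ has an $R$-edge. There are no more role edges than occurrences of roles in $C$. We write $g$ for the number of nodes.

A word is *traced* to a node $\nu$ if it leads from the top root to $\nu$. Given an element $d$, we say that $x$ *plays* $\nu$ if $x$ is reached from $d$ by a word traced to $\nu$. Then $d$ is an instance of $C$ iff

1. every element satisfies the label of every node it plays; and
2. whenever $x$ plays a root, and attribute words $u,v$ lead from that root to the same node, $x.u$ and $x.v$ exist and are equal.

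**Lemma 1** *If $w$ and $w'$ are traced to the same node, then $\forall w{:}X$ and $\forall w'{:}X$ agree on all instances of $C$, in every world.*

**Proof:** The two words use the same role edges of $G_C$. By condition 2, applied island by island, they reach the same elements. By condition 1, their proper prefixes reach only classic elements. ∎

The next lemma shows that the modified semantics draws no conclusions beyond the boundary of the graph.

**Lemma 2** *Let $w$ be traced to $\nu$, and suppose $C\not\sqsubseteq_m\forall w{:}\bot$.*

*(a) For every role $R$, $\ C\not\sqsubseteq_m\forall w{:}\,{\ge}(N{+}1)\,R$.*

*(b) If $\nu$ has no $p$-edge, then neither $\forall wp{:}\top_C$ nor $\forall wp{:}\top_H$ is an m-subsumer of $C$.*

**Proof:** Some instance $d$ of $C$ has a $w$-path. Unfold its world along $G_C$ as follows. Make one element for each node of the top island, as a copy of the element that plays it, and join these by the attribute edges of the island. For each copy whose node has an $R$-edge, and each $R$-filler $y$ of its original, attach a fresh copy of the target island, built from $y$ in the same way. Copies inherit realm, concept names and individual names. Unused names are given isolated elements.

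Conditions 1 and 2 hold however we choose fillers for the letters that have no edge. The $w$-path lifts to a path ending in a copy $e$ at node $\nu$. If $e$ is a host element, all three tests fail.

Otherwise, for (b), give $e$ a fresh $p$-filler of either realm. For (a), delete unnamed $R$-fillers of $e$ until their total count with the named ones is $N$, if it was larger. This is possible because $k\le N$, and it preserves the label of $\nu$. ∎

## 3. Detecting Incompleteness

### 3.1 Standard Counterexamples

A *clone* of an unnamed element $x$ is a new unnamed element with the same realm, concept names, role fillers and attribute values. Since the chains in an equality are non-empty, it satisfies the same descriptions as $x$.

**Lemma 3** *If $j\ge N$ and $C\sqsubseteq_s\forall w{:}\,{\le}j\,R$, then $C\sqsubseteq_s\forall w{:}\,{\le}N\,R$.*

**Proof:** Take a path that refutes the second test at an instance of $C$ in a standard world. If it ends in a host element, it refutes the first as well. Otherwise it ends in an element $e$ with more than $N\ge k$ fillers for $R$, one of which is unnamed. Add $j$ clones of that filler as $R$-fillers of $e$. By induction, no description with numbers at most $N$ changes its truth value. So $C$ still holds, and the first test fails. ∎

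**Lemma 4** *Deciding $C\not\sqsubseteq_s D$ is in NP.*

**Proof:** Allow role edges into unnamed elements to carry positive binary weights, which number restrictions add up. Weights can be eliminated by cloning, and descriptions can be evaluated on weighted worlds in polynomial time. It suffices to find a weighted counterexample of polynomial size.

Let $\pi$ refute a test $\forall w{:}T$ of $D$ at an instance of $C$ in a standard world. Let $N'$ bound $N$ and the numbers in $T$. For each element and role, let $c$ be the smaller of $N'+1$ and the number of fillers. Keep the edges to named fillers and the edges on $\pi$. If these are fewer than $c$, keep one more edge, weighted by the deficit. Delete the others. All basic descriptions in $C$ and $T$ keep their truth values, so conditions 1 and 2 still hold and $\pi$ still refutes the test.

The target of a role edge of $G_C$ now has at most $k+|w|$ more players than its source. No node has more players than the root of its island. Each node therefore has at most $g(k+|w|)+1$ players.

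Keep the players, the named elements, the elements of $\pi$, and, if $T$ is an equality, the elements on its two chains from the end of $\pi$. Replace every other filler of these elements by a new host element, and discard the rest of the world. ∎

### 3.2 A Complete Test Suite

For each node $\nu$, fix a shortest word $w_\nu$ traced to it, and a shortest attribute word $u_\nu$ leading to it from the root of its island.

**Definition 2** *The* suite *of $C$ consists of the following tests, for all nodes $\nu$.*

1. *$\forall w_\nu{:}T$, where $T$ is $\top_C$, $\top_H$, $\bot$, a concept name, some $R:a$, the set of all individual names, or a set of all names but one.*
2. *$\forall w_\nu p{:}\top_C$ and $\forall w_\nu p{:}\top_H$, for each letter $p$.*
3. *For each role $R$, the test $\forall w_\nu{:}\,{\ge}j\,R$ with the least $j\le N+1$, and the test $\forall w_\nu{:}\,{\le}j\,R$ with the greatest $j\le N$, that is not an m-subsumer of $C$, when there is one.*
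4. *$\forall w_r{:}(u_\nu A=u_{\nu'}A')$, where $\nu$ and $\nu'$ lie in the island with root $r$, and $A,A'$ are attributes.*

The suite can be computed in polynomial time, using binary search for item 3.

**Theorem 1** *A description is faithful iff no test in its suite is missed.*

**Proof:** Suppose that no test in the suite is missed. We first show:

$(*)$ If $y$ is not traced, $X$ is basic, and $C\sqsubseteq_s\forall y{:}X$, then $C\sqsubseteq_m\forall y'{:}\bot$, where $y'$ is the longest traced prefix of $y$.

Write $y=y'py''$. The description $\forall y''{:}X$ lies within one realm, so $\forall y'p{:}\top_C$ or $\forall y'p{:}\top_H$ is an s-subsumer. By Lemma 1 and item 2 it is an m-subsumer, and Lemma 2(b) gives $(*)$.

Now suppose a test $\forall w{:}T$ is missed. By $(*)$, $w$ is traced to some node $\nu$, and by Lemma 1 we may take $w=w_\nu$. Item 1 leaves four cases.

- $T$ is a set. Every set is an intersection of sets listed in item 1, so one of those tests is missed.
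- $T$ is ${\ge}j\,R$. Since $\forall w{:}\bot$ is not an m-subsumer, Lemma 2(a) shows that item 3 lists a minimum. Its number is at most $j$, so it is missed.
- $T$ is ${\le}j\,R$. By Lemma 3 we may assume $j\le N$. Item 3 then lists a maximum of at least $j$, which is missed.
- $T$ is $uA=u'A'$, so $\nu$ is a root. The test implies $\forall wu{:}\top_C$. If $wu$ were not traced, $(*)$ would give an m-subsumer $\forall wv{:}\bot$ with $v$ an attribute word. Since attributes are total, this is equivalent to $\forall w{:}\bot$, which implies the missed test. So $wu$ is traced, and likewise $wu'$. By condition 2, the test agrees on instances of $C$ with one in item 4.

Each case gives a contradiction. The converse is immediate. ∎

**Theorem 2** *Deciding whether a description is faithful is NP-complete.*

**Proof:** Compute the suite and discard its m-subsumers. By Theorem 1, $C$ is faithful iff every remaining test has a standard counterexample. Lemma 4 lets us guess and check one for each. Hardness is proved in Appendix A. ∎

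## 4. Repairing Descriptions

By Lemma 2, a repair must spell out every path about which the standard semantics has something to say. We now identify these paths.

**Definition 3** *A word $w$ is* live *for $C$ if $C\sqsubseteq_s\forall w{:}\top_C$ and $C\not\sqsubseteq_s\forall w{:}\bot$.*

Equivalently, some standard instance of $C$ has a $w$-path, and from no standard instance does a prefix of $w$ lead to a host element. Prefixes of live words are live. In the Narcissus example, all powers of admires are live.

We will show that $C$ has a repair iff its live words contain boundedly many occurrences of roles. For this we need counterexamples whose size, unlike in Lemma 4, does not depend on the test.

### 4.1 Small Worlds

**Lemma 5** *Let $\forall w{:}T$ be a test, where $T$ is not ${\le}j\,R$ with $j>N$. If it is not an s-subsumer of $C$, then it fails at an instance of $C$ in a standard world with at most $2^{\mathrm{poly}(s)}$ elements. The polynomial is fixed.*

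**Proof:** Let $\pi$ refute the test at an instance $d$ in a standard world $\mathcal I$. We first reshape $\mathcal I$ into a small core with shallow trees attached, and then prune the trees.

*The core.* Call $d$ and the named elements *anchors*. For an element $x$, follow from $x$ all attribute words that can be read in $G_C$ from a root played by $x$. Let $\mathcal E(x)$ be the set of edges of $\mathcal I$ traversed, and let $V(x)$ consist of $x$ and their endpoints. By condition 2, $|V(x)|\le g$.

Call $y\in V(x)$ *shared in $V(x)$* if it is reachable from an anchor in $V(x)$ by zero or more edges of $\mathcal E(x)$, and *private* otherwise. Let $K$ be the set of elements shared in some $V(x)$. It contains the anchors, and each of its members is reached from an anchor by fewer than $g$ attributes. Thus $|K|\le(k+1)(|\Sigma|+1)^g$.

*The world $\mathcal J$.* A *block for $x$* consists of fresh copies of the private elements of $V(x)$. It *represents* a private element by its copy, and a shared element by itself. The world $\mathcal J$ consists of $K$, blocks, and *stubs*. If $T\ne\top_H$, a stub is a fresh host element. If $T=\top_H$, it is a fresh unnamed classic element that is its own only filler for every letter.

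Elements other than stubs take their realm, concept names and individual names from their originals in $\mathcal I$. Anchors are never copied, so $\mathcal J$ is standard. The rest of its structure is defined as follows.

- Elements of $K$ have depth 0. Let $z$ have depth less than $g$. For each $R$-filler $x$ of its original, create a block for $x$, one level deeper than $z$. The block's representative of $x$ is an $R$-filler of $z$.
- An element of depth $g$ has the named role fillers of its original, and one stub for each unnamed filler.
- An edge of $\mathcal E(x)$ whose source is shared in $V(x)$ is kept in $K$. An edge with private source is reproduced between the representatives in each block for $x$.
- Each attribute value still missing is a separate stub.

An element other than a stub satisfies the same basic descriptions as its original, apart from equalities.

*The element $d$ is still an instance of $C$.* We claim that, in $\mathcal J$, a player $z$ of a root $\ell$ levels below the top represents some $x$ that plays this root in $\mathcal I$, in a block for $x$ of depth at most $\ell$. For $d$, take the empty block.

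Given the claim for $z$, each attribute word $u$ readable from that root leads from $z$ to the block's representative of $x.u$. This gives conditions 1 and 2 on the island. These representatives have depth at most $\ell<g$, so the claim holds at the next level.

*The test still fails.* Lift $\pi$ to $\mathcal J$ until it ends or meets a stub. Meeting a stub refutes the test: at once for a host stub, and by following its loops for a classic one. Otherwise the lifted path ends at an element whose original is the end of $\pi$, and only equalities need attention.

Suppose both chains of the equality have the same value in $\mathcal J$. If it is not a stub, its original is their common value in $\mathcal I$. If it is a stub, both chains reach it from the same element by the same attribute, so again they agree in $\mathcal I$. The lifted path therefore refutes the test.

*Pruning.* Stop the lifted path at its first stub, if any, and cut it into segments at its visits to $K$. Each segment passes through at most $g$ blocks.

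Number the copies in each block for $x$, beginning with that of $x$. The *shape* of the block records, for each copy and attribute, whether the value is a given copy, a given element of $K$, a stub, or absent. The *type* of a segment ending in $K$ records:

- its endpoints and its last letter; and
- for each block on it, the entering role, the shape, and the copy from which the segment leaves.

There are $2^{\mathrm{poly}(s)}$ shapes and types. If two segments have the same type, the label of the first can be followed, between the same endpoints, using only the role edges of the second.

Mark the role edges of one segment of each type, and those of the final segment. For each element and role, keep the marked edges, the edges to named fillers, and $N+1$ other edges, or all of them if there are fewer. Delete the remaining role edges, and everything no longer reachable from $K$.

Conditions 1 and 2 survive. The refuting path can be rerouted with the same label and the same end. If that end failed $T$, it still does, since a maximum in $T$ is at most $N$. What remains is $K$, trees of blocks of depth at most $g$ and branching $2^{\mathrm{poly}(s)}$, and their stubs. ∎

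### 4.2 When a Repair Exists

**Theorem 3** *A description $C$ has a repair iff the number of role occurrences in its live words is bounded. In that case it has a repair of size at most $\exp_4(\mathrm{poly}(s))$, and every live word is traced in the graph of every repair. The existence of a repair is decidable in 2EXPSPACE.*

**Proof:** *Necessity.* Let $C^*$ be a repair and let $w$ be live. Then $C^*\sqsubseteq_m\forall w{:}\top_C$. If $w$ left the graph of $C^*$ after a prefix $w'$, Lemma 2(b) would give $C^*\sqsubseteq_m\forall w'{:}\bot$, contradicting liveness. So $w$ is traced, and has fewer role occurrences than that graph has islands.

*Decidability.* Consider all standard worlds within the bound of Lemma 5, each with a distinguished instance of $C$, up to isomorphism. Let $U$ be their disjoint union, so that $|U|\le\exp_2(\mathrm{poly}(s))$. Let $X_w\subseteq U$ be the set reached by $w$ from the distinguished elements. Then $X_{wp}$ depends only on $X_w$ and $p$. By Lemma 5, $w$ is live iff $X_w\ne\emptyset$ and $X_{w'}$ has no host element for any prefix $w'$ of $w$.

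If a live word has more than $2^{|U|}$ role occurrences, two of its prefixes ending in roles reach the same set. The factor between them can then be repeated at will. So the number of role occurrences is either unbounded or at most $\rho=2^{|U|}$.

A live word exceeding $\rho$ can be guessed letter by letter, storing only $U$, $X_w$ and a counter. By Savitch's theorem, boundedness is decidable in 2EXPSPACE.

*Sufficiency.* Suppose live words have at most $\rho$ role occurrences, and put $P=|U|^{|U|}+1$. Call a test $\forall w{:}T$ *short* if

- $w$ has at most $\rho+1$ role occurrences;
- every run of consecutive attributes in $w$, and every chain in $T$, has length at most $P$; and
- any number in $T$ is at most $N+|U|$.

Let $C^*$ be the conjunction of all short s-subsumers of $C$. Its size is at most $\exp_4(\mathrm{poly}(s))$, and $C\sqsubseteq_s C^*$. We show that every test $\tau=\forall w{:}T$ with $C\sqsubseteq_s\tau$ satisfies $C^*\sqsubseteq_m\tau$. Applied to the tests of $C$ itself, this makes $C^*$ equivalent to $C$. It then also makes $C^*$ faithful.

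We use induction on the number of letters in $w$ and in the chains of $T$. If $C\sqsubseteq_s\forall w'{:}\bot$ for a prefix $w'$ of $w$, replace $\tau$ by this test for the shortest such $w'$. All proper prefixes of $w$ are now live, so $w$ has at most $\rho+1$ role occurrences.

A minimum above $|U|$ cannot remain, since it would force $X_w=\emptyset$ and hence $C\sqsubseteq_s\forall w{:}\bot$. A maximum above $N$ can be lowered to $N$ by Lemma 3. If $\tau$ is now short, we are done.

Otherwise take the first overlong run in $w$, or an overlong chain if there is no such run. Let $u$ be its first $P$ letters, and $w_0$ the part of $w$ before it. Since $\tau$ is an s-subsumer, each non-empty prefix of $u$ defines a total map from $X_{w_0}$ to $U$. Two of these prefixes, $u_1$ and a longer one $u_2$, define the same map.

By Lemma 5, $\forall w_0{:}(u_1=u_2)$ is an s-subsumer of $C$. It is short, so it is a conjunct of $C^*$. Wherever it holds, in any world, $\tau$ is equivalent to the test $\tau'$ obtained by replacing $u_2$ with $u_1$. Thus $C\sqsubseteq_s\tau'$. By induction $C^*\sqsubseteq_m\tau'$, and so $C^*\sqsubseteq_m\tau$. ∎

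There is a simple sufficient condition, which we also need below. The *level* of an occurrence in a description is the number of value restrictions on roles above it, plus one for the name in $R:a$. A description is *stratified* if no individual name occurs at two different levels. Its *height* is the greatest number of role occurrences along a branch of its syntax tree.

**Lemma 6** *The live words of a stratified description of height $h$ have at most $h$ role occurrences. In particular, stratified descriptions have repairs.*

**Proof:** Given a standard world, take copies $(x,\ell)$ of its elements for $0\le\ell\le h$. Attribute edges preserve $\ell$, and role edges increase it by one. At level $h$, every role has a single host filler. Interpret each name at the level where it occurs, and unused names at level 0.

This world is standard. By induction, a subdescription at level $\ell$ holds at $(x,\ell)$ iff it held at $x$. A path from an instance with more than $h$ role edges now leads to a host element, so its label is not live. ∎

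## 5. The Cost of Repair

A description has only polynomially many occurrences of sets, so one might expect polynomially many choices to determine each relevant world. We show that a long path can force exponentially many separate choices, each recorded at its own address below a named element. The recorded choices can then be used to select a cell on a tape of doubly exponential length.

### 5.1 From Assertions to a Single Description

It is convenient to work with several descriptions $B_0,B_1,\ldots,B_m$. Call a standard world *admissible* if $B_1,\ldots,B_m$ are non-empty in it. Let $\Lambda$ be the set of words $y$ such that

- some admissible world has a $y$-path from an instance of $B_0$; and
- in no admissible world does a prefix of $y$ lead from an instance of $B_0$ to a host element.

Attaching the $B_j$ to dummy attributes, as in the appendix of Borgida and Patel-Schneider (1994), would create unwanted live words beginning with those attributes. The next lemma avoids this by making each $B_j$ optional except along the intended paths.

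**Lemma 7** *Suppose $B_1,\ldots,B_m$ are stratified, and $B_0$ is non-empty in some admissible world. In polynomial time one can construct a description $C$, with new letters $\mathsf{start}$ and $\mathsf{main}$, such that $\mathsf{start}\ \mathsf{main}\ y$ is live iff $y\in\Lambda$, and all other live words have boundedly many role occurrences.*

**Proof:** Take new names $\mathsf{on},\mathsf{off}$, new attributes $\mathsf{aux},\mathsf{main},\mathsf{sel}_j$, and new roles $\mathsf{start},\mathsf{key},\mathsf{use}_j$. Let $C$ be the conjunction, for $1\le j\le m$, of

$$
\begin{aligned}
&\forall\mathsf{aux}{:}(\{\mathsf{on}\}\sqcap{\ge}1\,\mathsf{use}_j),\\
&\forall\mathsf{sel}_j{:}(\{\mathsf{on}\ \mathsf{off}\}\sqcap{\ge}1\,\mathsf{key}\sqcap\forall\mathsf{use}_j{:}B_j),\\
&\forall\mathsf{start}{:}\big(\forall\mathsf{aux}{:}(\{\mathsf{off}\}\sqcap{\le}0\,\mathsf{key})\sqcap\forall\mathsf{main}{:}B_0\big).
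\end{aligned}
$$

If a standard instance has a $\mathsf{start}$-filler, then every $\mathsf{sel}_j$ has the value $\mathsf{on}$, and the world is admissible.

In the other direction, take a standard world over the old vocabulary, a set $Y\subseteq\{1,\ldots,m\}$, and instances $e_j$ of $B_j$ for $j\in Y$. Add classic elements $d$, $\mathsf{on}$ and $\mathsf{off}$, with $d.\mathsf{aux}=\mathsf{on}$, and proceed as follows.

- For $j\in Y$, let $d.\mathsf{sel}_j=\mathsf{on}$, and make $e_j$ the only $\mathsf{use}_j$-filler of $\mathsf{on}$.
- For $j\notin Y$, let $d.\mathsf{sel}_j=\mathsf{off}$, and give $\mathsf{off}$ no $\mathsf{use}_j$-filler.
- Give $d$ no $\mathsf{start}$-filler. Alternatively, if $Y$ contains every index, give it a new one whose $\mathsf{aux}$ is $\mathsf{off}$ and whose $\mathsf{main}$ is any instance of $B_0$, and give $\mathsf{off}$ no $\mathsf{key}$-filler.
- Give a single host filler to every remaining pair of a classic element and a letter, at least one of which is new.

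In each such *extension*, $d$ is an instance of $C$. Together with the preceding observation, this shows that $\mathsf{start}\ \mathsf{main}\ y$ is live for $y\in\Lambda$.

Conversely, let $\mathsf{start}\ \mathsf{main}\ y$ be live, and let $y'$ be the longest prefix of $y$ over the old vocabulary. Some admissible world has a $y'$-path from $B_0$. Extending arbitrary admissible worlds shows that $y'\in\Lambda$. Extending one that has the path shows that $y'=y$, since a new letter would lead to a host element.

The same argument with $Y=\{j\}$ shows that if $\mathsf{sel}_j\,\mathsf{use}_j\,y$ is live, then $y$ is live for $B_j$. Lemma 6 bounds its role occurrences.

All remaining live words have length at most two, because each of the following leads to a host element in some extension:

- a first letter other than $\mathsf{aux}$, $\mathsf{sel}_j$ or $\mathsf{start}$;
- $\mathsf{aux}\ p$, taking $Y=\emptyset$;
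- $\mathsf{sel}_j\,p$ with $p\ne\mathsf{use}_j$, taking $Y=\{j\}$;
- $\mathsf{start}\ p$ with $p\notin\{\mathsf{aux},\mathsf{main}\}$;
- $\mathsf{start}\ \mathsf{aux}\ p$ with $p\ne\mathsf{key}$.

The word $\mathsf{start}\ \mathsf{aux}\ \mathsf{key}$ has no path at all. ∎

### 5.2 Automata with an Oracle

Fix $n\ge1$, and put $M=2^n$ and $L=2^M$. A *row* is a word of length $M$ over an alphabet $\Gamma$. A *text* is a finite prefix of a sequence of rows, each followed by the symbol $\#$.

An *oracle automaton* is a deterministic finite automaton with a partial transition function $\delta$ on the alphabet $(\Gamma\times\{0,1\})\cup\{\#\}$. Given an oracle $x\in\{0,1\}^M$, it reads the letter $\gamma$ at position $i$ of a row as $(\gamma,x_i)$. A text *survives* if the run on it is defined for every oracle.

Consider a deterministic Turing machine started on a blank tape of $L$ cells, the outer two of which hold end markers. Deciding whether it halts, given the machine and $n$ in unary, is 2EXPSPACE-complete: one builds the input into the machine and makes it loop instead of rejecting.

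**Lemma 8** *From such a machine one can construct in polynomial time an oracle automaton for which finitely many texts survive iff the machine halts. If the machine runs for at least $t$ steps, at least $2^{tL}$ texts survive.*

**Proof:** Write the successive configurations as one sequence $c_0c_1\ldots$ over an alphabet $\Theta$. As usual, $c_{i+L}=\varphi(c_{i-1},c_i,c_{i+1})$, where $c_{-1}$ is an end marker and $\varphi$ is undefined when its middle argument carries a halting state. The sequence stops at its first undefined term, so it is finite iff the machine halts.

Let $\Gamma=\{0,1\}\times\Theta$. The first components of a row spell its *address*, least significant bit first. The second component of its first letter is its *symbol*. The other second components are ignored. Regarding the oracle $x$ as an address, the automaton checks the following at each $\#$.

1. The first row has address 0, and a row following one with address $x$ has address $x+1\bmod L$.
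2. The symbols of the rows up to the first with address $L-1$ spell the initial configuration.
3. If a row has address $x$, the next row with that address carries the value of $\varphi$ on the symbols of the earlier row and its two neighbours.

Addresses can be compared with $x$ and $x+1$ bit by bit. The automaton therefore stores only a constant number of flags and symbols of $\Theta$.

A text of complete rows passes these checks for all $x$ iff its addresses count cyclically from 0 and its symbols form a prefix of $c_0c_1\ldots$. The ignored components give at least two choices for each row. ∎

### 5.3 Storing the Oracle in a World

We now let the elements of $\Gamma\cup\{\#\}$ be roles, and let $0$ and $1$ be attributes. Positions in a row are identified with their $n$-bit numerals. The *code* of a text is obtained by writing, before each letter from $\Gamma$, the numeral of its position.

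**Lemma 9** *From an oracle automaton and $n$ in unary, one can construct in polynomial time $B_0,\ldots,B_m$ that satisfy the hypotheses of Lemma 7 and have the following property. There is a word $\mathit{Init}$ such that $\Lambda$ consists of those prefixes of words $\mathit{Init}\cdot\mathit{code}(t)$ in which the roles after $\mathit{Init}$ form a surviving text.*

**Proof:** Let the automaton have states $Q$ and initial state $q_0$. By recording the parity of the number of rows, we may assume that no $\#$-transition is a loop.

*Vocabulary.* We use the following names:

- $\mathsf{hub}$, $t_0$, $t_1$ and $b_0$;
- $b_j^\beta$, for $1\le j\le n$ and $\beta\in\{0,1\}$;
- $q$ and $[q,\beta]$, for $q\in Q$ and $\beta\in\{0,1\}$.

Each name $b$ has an associated attribute $\hat b$. There are further roles $R,\sigma_0,\sigma_1$ and an attribute $\mathsf{val}$. For each *register* $\Phi$ among $F$, $G^0$, $G^1$ and $H^q$ ($q\in Q$), there are attributes $\Phi_0,\ldots,\Phi_n$.

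*Cells.* Let $\mathit{Step}(i,\beta)$ be the conjunction, over all registers, of $\Phi_{i-1}\,\beta=\Phi_i$. For $1\le i\le j\le n$, define

$$
\mathit{Bit}(i,\beta,j)=\forall R{:}\big(\mathit{Step}(i,\beta)\sqcap\forall F_j{:}\mathit{Bit}(i,\beta,j+1)\big),
$$

omitting the second conjunct when $j=n$. For $0\le j<n$, let $\mathit{Gen}(j)$ be $\forall R$ applied to the conjunction of

$$
\begin{aligned}
&\forall F_0{:}\{b_{j+1}^0\ b_{j+1}^1\}, && \forall F_j{:}\mathit{Gen}(j+1),\\
&\forall G^\beta_0{:}\{b_{j+1}^\beta\}, && \forall G^\beta_j{:}\mathit{Bit}(j+1,\beta,j+1)\qquad(\beta=0,1).
\end{aligned}
$$

Let $\mathit{Gen}(n)$ be ${\ge}1\,R\sqcap\forall R{:}D$, where $D$ is the conjunction of

$$
\forall\mathsf{val}{:}\{t_0\ t_1\},\qquad \forall H^q_0{:}\{q\},\qquad H^q_n=\mathsf{val}\ \hat q\qquad(q\in Q).
$$

Each definition refers to itself only once, so all these descriptions have polynomial size. For $u\in\{0,1\}^j$, let $\mathit{Cell}(u)$ be the conjunction of $\mathit{Gen}(j)$ and all $\mathit{Bit}(i,u_i,j)$ with $i\le j$. Every $R$-filler $z$ of an instance of $\mathit{Cell}(u)$ satisfies

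$$z.\Phi_j=(z.\Phi_0).u\qquad\text{for every register }\Phi. \tag{1}$$

The register $F$ hands the old bits on to one of two addresses. The registers $G^0$ and $G^1$ place a different new bit at each of them.

*The initial word.* Put $\mathit{addr}(\varepsilon)=\hat b_0$ and $\mathit{addr}(u\beta)=\hat b^{\beta}_{|u|+1}\,u$. Put

$$\mathit{visit}(u\beta)=\mathit{addr}(u)\ R\ F_0\ \sigma_\beta .$$

The *round* for $u\in\{0,1\}^n$ is $\mathit{visit}(u_1)\,\mathit{visit}(u_1u_2)\cdots\mathit{visit}(u)$. The word $\mathit{Init}$ consists of all rounds in counting order, followed by $\hat q_0$. Call a word *well formed* if it is a prefix of some $\mathit{Init}\cdot\mathit{code}(t)$.

The well-formed words are those on which $n+1$ partial deterministic *format automata* of polynomial size all have runs.

- Automaton 0 checks the layout of rounds and of coded letters. It also checks that $\hat q_0$ follows a round, and $\#$ a coded letter, exactly when its number is $1^n$.
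- Automaton $i\ge1$ stores the expected value of bit $i$, initially 0, and checks each letter that spells this bit. It flips the value after a round or coded letter whose less significant bits are all 1.

By recording the parity of the length, we may assume that these automata have no loops. Their states become further individual names.

*The descriptions.* Let $B_0$ be the set consisting of $\mathsf{hub}$ and the initial states of the format automata. The other $B_j$ are the descriptions $\{a\}\sqcap X$ listed below.

| $a$ | $X$ | for |
|---|---|---|
| $b_0$ | $\mathit{Gen}(0)$ | |
| $\mathsf{hub}$ | $\forall\hat b{:}\{b\}$ | $b$ among $b_0$, $b_j^\beta$, $q_0$ |
| $b_j^\beta$ | $\forall\sigma_\beta{:}\{\mathsf{hub}\}\sqcap{\le}0\,\sigma_{1-\beta}$ | all $j,\beta$ |
| $t_\beta$ | $\forall\hat q{:}\{[q,\beta]\}$ | all $q,\beta$ |
| $[q,\beta]$ | $\forall\gamma{:}\{q'\}$ | $\delta(q,(\gamma,\beta))=q'$ |
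| $q$ | $\forall\#{:}\{q'\}$ | $\delta(q,\#)=q'$ |
| $r$ | $\forall p{:}\{r'\}$ | each format transition from $r$ to $r'$ on $p$ |

Each is stratified. In the first, $b_j^\beta$ occurs only at level $j$, and $t_\beta$ and $q$ only at level $n+1$.

*Surviving texts avoid host elements.* Take an admissible world and a well-formed word whose text survives. Paths from the initial state of a format automaton follow its run, and so stay on named elements.

Consider a path from $\mathsf{hub}$. Call $u$ *ready* if $\mathit{addr}(u)$ leads from $\mathsf{hub}$ to an instance of $\mathit{Cell}(u)$. All elements along this way are then classic. The empty word is ready.

Suppose $u$ is ready, with $|u|=j<n$, and the path follows $\mathit{visit}(u\beta)$ from $\mathsf{hub}$. It passes through the cell, an $R$-filler $z$, the named element $z.F_0$, and back to $\mathsf{hub}$. All of these are classic. If it completes the step $\sigma_\beta$, then $z.F_0=b_{j+1}^\beta$. By (1),

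$$z.F_j=b_{j+1}^\beta.u=z.G^\beta_j .$$

This element receives $\mathit{Gen}(j+1)$ and the old bits through $F_j$, and the new bit through $G^\beta_j$. Hence $u\beta$ is ready.

By induction the path meets only classic elements during $\mathit{Init}$. If it completes $\mathit{Init}$, it is at $q_0$, and every $u\in\{0,1\}^n$ is ready. Choose an $R$-filler $z$ of the cell of $u$, and define $x_u$ by $z.\mathsf{val}=t_{x_u}$. By (1), for every $q\in Q$,

$$q.u=z.H^q_n=t_{x_u}.\hat q=[q,x_u].$$

The rest of the path therefore follows the run with oracle $x$. This run is defined, so the path meets no host element.

*Every oracle occurs.* Given $x$, build a standard world $\mathcal W_x$. Attach to each $b_j^\beta$ a complete binary tree of depth $j-1$, with classic nodes and edges $0$ and $1$. Attach to each $q$ such a tree of depth $n$, whose leaf at $u$ is $[q,x_u]$. Put $e_\varepsilon=b_0$ and $e_{u\beta}=b^\beta_{|u|+1}.u$.

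- If $|u|=j<n$, give $e_u$ two $R$-fillers, with $F_0$ equal to $b_{j+1}^0$ and to $b_{j+1}^1$ respectively. In both, $G_0^\beta$ is $b_{j+1}^\beta$ for $\beta=0,1$.
- If $|u|=n$, give $e_u$ one $R$-filler, with $\mathsf{val}$ equal to $t_{x_u}$ and each $H_0^q$ equal to $q$.

In each of these fillers, let the other registers start at a dummy classic element with loops for $0$ and $1$. For $i\le|u|$, let $\Phi_i$ be the element reached from $\Phi_0$ by $u_1\ldots u_i$.

Satisfy each value restriction in the remaining rows of the table by the single filler it names, and give $b_j^\beta$ no $\sigma_{1-\beta}$-filler. Give a single host filler to every pair of a classic element and a letter left unspecified.

Downward induction on $|u|$ shows that $e_u$ is an instance of $\mathit{Cell}(u)$. Thus $\mathcal W_x$ is admissible.

In $\mathcal W_x$, every well-formed word has a path from $B_0$. Any other word has a prefix that leads to a host element from the initial state of some format automaton. Finally, $\mathit{Init}$ has a path from $\mathsf{hub}$ to $q_0$, and from there the code of a text leads to a host element as soon as the run with oracle $x$ is undefined. Hence $\Lambda$ is as claimed. ∎

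**Theorem 4** *Deciding whether a description has a repair is 2EXPSPACE-complete. Moreover, there are descriptions $C_n$ of size polynomial in $n$ that have repairs, but none of size less than $\exp_4(n)$.*

**Proof:** Membership is part of Theorem 3. For hardness, apply Lemmas 8, 9 and 7 in turn to a machine and a number $n$. The live words of the resulting description have boundedly many role occurrences iff finitely many texts survive. By Theorem 3 and Lemma 8, the description has a repair iff the machine halts.

For $C_n$, use a fixed machine that counts in binary on its $L-2$ inner cells and then halts. It runs for $t\ge2^{L-2}$ steps, and $L\ge4$. So at least $2^{tL}\ge2^{2^L}=\exp_4(n)$ texts survive.

The corresponding live words have pairwise different sequences of roles. By Theorem 3 they are traced in the graph of any repair, necessarily into different islands below the top one. Each of these islands requires its own occurrence of a role in the repair. ∎

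## 6. Summary, Related Work, and Conclusions

For CLASSIC without host types and host values, over a finite vocabulary, the picture is as follows.

| Question | Answer |
|---|---|
| Is $C$ faithful? | NP-complete |
| Size of a smallest missed subsumer | polynomial |
| Does $C$ have a repair? | 2EXPSPACE-complete |
| Size of a smallest repair | quadruply exponential in the worst case |

The two semantics, description graphs, and the polynomial algorithm are due to Borgida and Patel-Schneider (1994). Lemma 2 adapts their graphical worlds. Their hardness result, like the results of Lenzerini and Schaerf (1991) and Schaerf (1994), concerns a single given inference. We are not aware of earlier bounds for faithfulness or for repairs in CLASSIC.

Cuenca Grau et al. (2012) use test suites to certify an incomplete reasoner for a fixed ontology and query over all data sets. In their setting a finite suite need not exist. Stoilos et al. (2011) repair an ontology for an incomplete reasoner by adding its consequences, and we take the word "repair" from them. A repair in our sense is a $\sqsubseteq_m$-least s-subsumer. It is thus an analogue of the Horn upper bounds of Selman and Kautz (1996) and of the ontology approximations of Haga et al. (2020).

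Several techniques have earlier sources. The treatment of value restrictions as sets of words goes back to Nebel (1990). The maps into $U$ in Theorem 3 are a form of the product construction for least common subsumers (Cohen et al., 1992; Küsters & Borgida, 2001). Küsters and Borgida show, for two descriptions built from equalities of total attributes, that the existence of a least common subsumer is decidable in polynomial time and that its size may be exponential.

Checking a long word with many small automata follows Kozen (1977). Barceló et al. (2011) obtain EXPSPACE-completeness by requiring acceptance under all values of polynomially many parameters, and Lemma 8 uses that idea with exponentially many. The further exponential comes from Lemma 9, which stores all these parameters by means of a description of polynomial size. Lemma 5 shows that this is as far as the language can go.

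The proof of Theorem 1 depends on the host realm, which makes the first step beyond a description graph observable. We make no claim for logics with a single realm. Nor have we classified the sublanguages of CLASSIC, or considered repairs that use defined names.

## A. Intractability of Faithfulness

We reduce from 3-colourability. Take a non-empty graph without loops, and orient its edges. Use names $c_1,c_2,c_3$, a name $o_v$ and an attribute $Z_v$ for each vertex $v$, an attribute $A_e$ for each edge $e$, one more attribute $A$, and a role $S$.

Let $D_v$ be the conjunction of $\forall A_e{:}\top_C$ for the edges leaving $v$ and $\forall A_e{:}\top_H$ for those entering it. Let $C$ be the conjunction, over all $v$, of

$$
\forall Z_v{:}\big(\{o_v\ c_1\ c_2\ c_3\}\sqcap\forall A{:}\top_C\sqcap D_v\big)
\quad\text{and}\quad
\forall S{:}\forall Z_v{:}\big(\{o_v\}\sqcap\forall A{:}\top_H\big).
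$$

The graph $G_C$ is a tree with two islands, and every label fixes a realm.

Suppose the input graph is not 3-colourable. If a standard instance $d$ had an $S$-filler, then $d.Z_v\ne o_v$ for all $v$, and $v\mapsto d.Z_v$ would be a proper colouring. So $C\sqsubseteq_s\forall S{:}\bot$. However, $G_C$ itself gives a world with an $S$-filler, if we let $o_v$ denote both $Z_v$-nodes. Thus $\forall S{:}\bot$ is missed.

Now suppose the input graph is 3-colourable. Then $C$ has standard instances of two kinds.

1. There is no $S$-filler, and each node of the top island has its own element. The value of $Z_v$ is named $o_v$, except that for one vertex it may instead be named by any of the colours.
2. The values of the $Z_v$ form a proper colouring, and each node of the lower island has its own element. By cloning, there may be any positive number of $S$-fillers.

In both kinds, unused names denote isolated elements, concept names are empty, and the elements at nodes without sets are unnamed. At a classic node with its own element, a letter without an edge can be given fresh unnamed fillers of either realm. If the letter is a role, it can be given any number of them.

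We check the suite, using the first kind for the top island, the second for the lower island, and both for tests about $S$ at the top root.

- A test in item 1 or 2 holds at all these instances only if it asserts the realm of a node, or a superset of the set in its label.
- Every test in item 3 fails at one of them.
- A test in item 4 holds at all of them only if its chains are identical and their last step starts at a classic node.

The tests that remain are all m-subsumers. By Theorem 1, $C$ is faithful. ∎
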